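# Detecting Violations of Differential Privacy for Quantum Algorithms Is NEXP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Guan, Fang, Huang and Ying gave an exact verifier for the differential privacy of quantum algorithms. It is doubly exponential in the number of measured qubits, and they left open its scalability and its extension to quantum databases. In this paper, we determine the complexity of the verification problem in both settings. It is coNEXP-complete, whereas the corresponding problem for classical circuits lies in PSPACE. For neighbors in trace distance, this holds for every fixed nontrivial choice of approximate-privacy parameters, even if a constant additive error is allowed. For quantum databases, it is already coNEXP-complete to distinguish $(1/k,2^{-k})$-private algorithms from those that are not even $(k,1-2^{-k})$-private. The hard algorithms in this case use only single-qubit measurements and classical post-processing, and hardness persists under 1% noise on every qubit. It follows, with no complexity assumption, that quantum differential privacy has neither polynomial-time verifiers nor polynomial-length proofs. The same methods show that estimating the trace-norm contraction coefficient to constant additive error is NP-hard for matrices and NEXP-complete for circuits.

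## 1 Introduction

**Verifying Quantum Differential Privacy:** A quantum algorithm is differentially private if neighboring input states lead to similar output distributions. Two notions of neighbor are in use: states close in trace distance [2], and quantum databases that differ by an operation on one qubit [3].

For the first notion, Guan et al. [1] reduced privacy to one eigenvalue inequality for each set of outcomes. With $n$ qubits and outcome set $\mathcal O$, their verifier takes time $O(2^{5n}+2^{|\mathcal O|}|\mathcal O|2^{2n})$ and returns a counterexample when privacy fails. They proposed approximation as a route to larger systems, and posed verification for quantum databases as future work.

**The Cost of Verification: From Classical to Quantum:** An exponential dependence on $n$ is expected, since the verifier simulates a quantum circuit. The factor $2^{|\mathcal O|}$ is more serious, because it equals $2^{2^n}$ when all qubits are measured.

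A classical verifier avoids this factor. It enumerates pairs of inputs and computes the worst set of outcomes for each pair. A quantum verifier can likewise find the worst set for a given pair, or the worst pair for a given set, but both search spaces are now doubly exponential. We show that this difficulty belongs to the problem itself.

**Contributions of This Paper:**

1. ***Trace Distance***: For all fixed $\varepsilon\ge0$ and $0<\delta<\eta\le1$, verifying $(\varepsilon,\delta)$-privacy within distance $\eta$ is coNEXP-complete with a constant additive gap. When $\delta$ may be exponentially small, even approximating it within an exponential factor is this hard (Theorem 1).
2. ***Quantum Databases***: Verification is coNEXP-complete with an essentially maximal gap, for noisy algorithms that use no entangling gate (Theorem 2).
3. ***Byproducts***: The enumeration of outcome sets in [1] is optimal under the Exponential Time Hypothesis (Theorem 3). We also obtain limits on program logics and counterexample generators (Corollary 1), and the complexity of the contraction coefficient (Corollary 2).

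### 1.1 Related Works and Challenges

**Verification of Privacy:** Gaboardi, Nissim and Purser [4] placed the verification of classical randomized circuits in $\mathrm{coNP}^{\#\mathrm P^{\#\mathrm P}}\subseteq\mathrm{PSPACE}$ and proved it $\mathrm{coNP}^{\#\mathrm P}$-hard. On the quantum side, there are auditing procedures for given pairs of states [5], a complete relational Hoare logic [6], and a semidefinite program for an entanglement-assisted variant [7]. To our knowledge, the complexity of the quantum problem had not been determined for either notion of neighbor.

**Contraction Coefficients:** The closest hardness result is due to Delsol, Fawzi, Kochanowski and Ramachandran [8]. For channels given by matrices, they show that the trace-norm contraction coefficient is NP-hard to approximate within a constant factor. They also show that it is NP-hard to distinguish the value $1$ from $1-1/\mathrm{poly}$. Neither statement gives a constant additive gap. We borrow their connection with the little Grothendieck problem, and obtain an additive gap by interfering a weak signal with a strong reference, as in homodyne detection.

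**Quantum Proofs for NEXP:** Raz [9] showed that a short quantum proof and one query to a long classical proof capture NEXP; see also [12]. Jeronimo and Wu [10] and Bassirian, Fefferman and Marwaha [11] reached NEXP with proofs that have non-negative amplitudes. Our Lemma 1 is a variant of these protocols and uses the PCP of [10].

Privacy raises a further challenge. When the statement is false, *no* pair of neighbors may be distinguishable, so a dishonest input must not be able to signal through the queries that the algorithm publishes. Repetition is also delicate, since the query from one copy may reveal the answer in another. We handle this with a sampling lemma (Lemma 5). It is related to min-entropy sampling [13, 14], but here the side information is sampled too, and the full side information may determine the source completely.

## 2 Preliminaries

**Quantum Algorithms:** An algorithm $\mathcal A$ is a circuit of NOT, CNOT, Toffoli and Hadamard gates acting on input qubits and on ancillas in state $|0\rangle$. Designated output qubits are measured at the end. For a set $S\subseteq\mathcal O$ of outcomes, we write $P_\rho(S)=\operatorname{tr}(W_S\rho)$, where $W_S=\sum_{o\in S}W_o$ and the $W_o$ are the effects of $\mathcal A$.

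Fair coins, classical computation, intermediate measurements and classical choices between subcircuits compile exactly into this model. Biased coins are rounded to polynomially many bits. If rounding moves every output distribution by at most $\zeta$ in total variation, then the optimal $\delta$ moves by at most $(1+e^\varepsilon)\zeta$. We can make $\zeta$ smaller than any prescribed $2^{-\mathrm{poly}}$.

An *XZ-algorithm* tosses coins to choose the $X$ or $Z$ basis for each input qubit, measures the qubits, and processes the results classically.

**Noise:** A *weak noise* is a single-qubit Pauli channel with rational probabilities and total error probability at most $1/100$, applied to every input qubit. We write $p$ for the probability that it flips a $Z$ outcome. The identity channel is included, as are depolarizing and bit-flip noise at the levels tabulated in [1].

**Sign States:** Let $N=2^m$. For $f:\{0,1\}^m\to\{0,1\}$ and a positive semidefinite $N\times N$ matrix $T$, put
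$$|\phi_f\rangle=N^{-1/2}\sum_x(-1)^{f(x)}|x\rangle,\qquad \omega(T)=\max_f\langle\phi_f|T|\phi_f\rangle .$$
The uniform superposition is $|{+}^m\rangle$.

**A PCP for NEXP:** Fix a NEXP-complete language $\mathcal L$. Throughout, $w$ is an instance of $\mathcal L$.

**Fact 1** (doubly explicit PCP [10, Theorem 7.4]). *There are constants $q$ and $\nu>0$ such that each $w$ determines a system of $R\le2^{\mathrm{poly}(|w|)}$ constraints, each on at most $q$ Boolean variables. The system is satisfiable if $w\in\mathcal L$. Otherwise every assignment violates at least $\nu R$ constraints.*

*In polynomial time one can compute $R$, evaluate a constraint, list its variables, and count the constraints containing a given variable. One can also convert, in both directions, between such a constraint and its position in that variable's list of constraints.*

## 3 Formalizing the Verification Problem

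**Definition 1.** $\mathcal A$ is $(\varepsilon,\delta)$-*private* if $P_\rho(S)\le e^\varepsilon P_\sigma(S)+\delta$ for all neighbors $\rho,\sigma$ and all $S\subseteq\mathcal O$. We consider two relations.

1. *Within $\eta$* [1, 2]: the states are neighbors if $\frac12\|\rho-\sigma\|_1\le\eta$.
2. *For databases* [3]: the states are neighbors if one is obtained from the other by a channel on a single qubit.

We write $\delta^*(\mathcal A)$ for the least valid $\delta$.

Database neighbors satisfy $\operatorname{tr}_i\rho=\operatorname{tr}_i\sigma$ for some qubit $i$. Our privacy proofs use only this weaker property.

For $\gamma\geq1$, define
$$\Delta_\gamma(\mathcal A)=\max_{\rho,\sigma,S}\,[P_\rho(S)-\gamma P_\sigma(S)]=\max_S\,[\lambda_{\max}(W_S)-\gamma\lambda_{\min}(W_S)],$$
where $\rho,\sigma$ range over all states. Then $\Delta_1$ is the trace-norm contraction coefficient. The main theorem of [1] says that, within $\eta$,
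$$\delta^*(\mathcal A)=\eta\,\Delta_\gamma(\mathcal A),\qquad\gamma=1+(e^\varepsilon-1)/\eta. \tag{1}$$
For databases, optimizing over the input state in Definition 1 gives
$$\delta^*(\mathcal A)=\max_{S,i,\Lambda}\ \max\big\{\lambda_{\max}(W_S-e^\varepsilon\Lambda_i^\dagger(W_S)),\ \lambda_{\max}(\Lambda_i^\dagger(W_S)-e^\varepsilon W_S)\big\}, \tag{2}$$
where $\Lambda_i$ is a channel on qubit $i$. A top eigenvector and its image under $\Lambda_i$ form a worst pair of neighbors.

**Problem 1 (Verification with a Gap).** Given $\mathcal A$ and rationals $\delta_0<\delta_1$, accept if $\delta^*(\mathcal A)\le\delta_0$ and reject if $\delta^*(\mathcal A)\ge\delta_1$.

For bounded rational $\varepsilon$, Problem 1 is in coNEXP under both relations, with or without weak noise. To certify a violation, guess $S$. In (2), also guess $i$ and a polynomial-bit approximation of $\Lambda$. The eigenvalues can then be computed to sufficient precision in exponential time.

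## 4 Complexity of Differential Privacy Verification

We now state the matching lower bounds. All remaining proofs are in the appendix.

**Theorem 1 (Trace Distance).** *Fix rationals $\varepsilon\ge0$ and $0<\eta\le1$, and consider privacy within $\eta$.*

1. *For every rational $\delta\in(0,\eta)$ there is $c>0$ such that distinguishing $\delta^*(\mathcal A)\le\delta-c$ from $\delta^*(\mathcal A)\ge\delta+c$ is coNEXP-complete.*
2. *Given an XZ-algorithm $\mathcal A$, a rational $\delta>0$ in binary and $k\geq1$ in unary, distinguishing $\delta^*(\mathcal A)\le\delta$ from $\delta^*(\mathcal A)\ge2^k\delta$ is coNEXP-complete.*

***Remark.*** The excluded values of $\delta$ behave differently. For $\delta\ge\eta$, every algorithm is private. For $\delta=0$, it suffices to check single outcomes, since their inequalities can be summed, so no enumeration of sets is needed.

**Theorem 2 (Quantum Databases).** *Fix a weak noise. Given an XZ-algorithm subject to this noise and $k\ge4$ in unary, it is coNEXP-complete to distinguish the following cases.*

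- *Private: the algorithm is $(1/k,2^{-k})$-private for databases.*
- *Violating: there are states $\rho$ and $\sigma=X_1\rho X_1$ and a set $S$ with*
$$P_\rho(S)\ge1-p-2^{-k},\qquad P_\sigma(S)\le p+2^{-k}.$$

Without noise, apply the theorem with $3k$ in place of $k$. Since $4^k>e^k+1$, the violating algorithms are then not even $(k,1-2^{-k})$-private.

The next theorem shows that the problem remains hard when simulation of the circuit is free.

**Theorem 3 (Matrix Input).** *Fix $\varepsilon,\delta,\eta$ as in Theorem 1(1), and let the effects be given as rational matrices.*

1. *For some $c>0$, distinguishing $\delta^*\le\delta-c$ from $\delta^*\ge\delta+c$ is coNP-complete.*
2. *Under the Exponential Time Hypothesis, $(\varepsilon,\delta)$-privacy within $\eta$ cannot be decided in time $2^{o(|\mathcal O|)}$ times a polynomial in the input length.*

All reductions from $\mathcal L$ start with the following lemma.

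**Lemma 1.** *There is a constant $c_0>0$ such that from $w$ one can construct, in polynomial time, a circuit with $m$ input qubits and acceptance operator $T$ satisfying $\omega(T)=1$ if $w\in\mathcal L$ and $\omega(T)\le1-c_0$ otherwise.*

### 4.1 Reduction for Trace Distance

Let $B$ be a real matrix with $N$ rows and $\|B\|\le1$. Let $v_0$ be a real unit vector in its domain, and let $0<t\le1$. Define the contraction
$$G=|0\rangle\langle0|\otimes|{+}^m\rangle\langle v_0|+t\,|1\rangle\langle1|\otimes B .$$

> **Algorithm 1: Interfere$(B,v_0,t)$**
>
> 1. Apply an operation whose successful branch is $\rho\mapsto G\rho G^\dagger$.
> 2. On success, measure the first qubit in the $X$ basis and the others in the $Z$ basis. Return the result $(a,x)\in\{0,1\}\times\{0,1\}^m$.
> 3. On failure, return a uniformly random pair $(a,x)$.

An input can shift the distribution of $x$ only by $O(t^2)$, while the interference between the two branches has order $t$.

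**Lemma 2.** *Algorithm 1 satisfies $t\sqrt{\omega(BB^\top)}\le\Delta_1\le t\sqrt{\omega(BB^\top)}+t^2$.*

To reach arbitrary privacy parameters, take $0\le p_0\le1$ and $0\le p_1\le\frac12$. From an algorithm $\mathcal A$, build $\mathcal A'$ as follows. Measure one extra input qubit to obtain a bit $b$. With probability $p_0$, return a special symbol that reveals $b$. Otherwise return the output of $\mathcal A$ with probability $p_1\gamma^{-b}$, and $\bot$ with the remaining probability. This adds three outcomes and preserves the class of XZ-algorithms.

**Lemma 3.** $\Delta_\gamma(\mathcal A')=p_0+(1-p_0)\,p_1\,\Delta_1(\mathcal A)$.

### 4.2 Reduction for Quantum Databases

We will encrypt one input bit with a key extracted from the other qubits. If $w\in\mathcal L$, some input makes the key predictable from the published data. If $w\notin\mathcal L$, no input does. We begin with a weak form of this property.

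**Lemma 4.** *From $w$ one can construct, in polynomial time, a rational $\theta\ge1/\mathrm{poly}(|w|)$ and two XZ-algorithms on a common register. The first,* Test*, returns $\xi\in\{\pm1\}$. The second,* Query*, returns $(Y,A)\in\mathcal Y\times\{0,1\}$, where $\mathcal Y=\{0,1\}^m\cup\{\bot\}$. Before their coins are rounded, they satisfy:*

1. *If $w\in\mathcal L$, there are a state and a function $g$ with $g(\bot)=0$ such that $\mathbb E\xi=0$ and $A=g(Y)$ with certainty.*
2. *If $w\notin\mathcal L$, then $\mathbb E\xi+\Pr[A\ne g(Y)]\ge8\theta$ for every state and every $g:\mathcal Y\to\{0,1\}$.*

To amplify this, we use many registers but publish the queries of only a small sample. Given $\lambda$, let $s$ be the least power of two with $s\ge\max\{64,m+2,\lambda,1/\theta\}$. Put $K=s^{10}$ and $d=s^6$.

> **Algorithm 2: Key$(w,\lambda)$**, on $K$ registers
>
> 1. For each $j\in[K]$, toss a fair coin. Either run Test on register $j$ and set $(\xi_j,Y_j,A_j)=(\xi,\bot,0)$, or run Query and set $(\xi_j,Y_j,A_j)=(0,Y,A)$.
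> 2. Choose $J\in[K]^d$ and $r\in\{0,1\}^d$ uniformly.
> 3. If $\sum_j\xi_j\le\theta K$, set $C=\langle r,A_J\rangle\bmod2$. Otherwise let $C$ be a fresh fair coin.
> 4. Return the public string $V=(J,Y_J,r)$ and the key $C$.

Its analysis rests on a classical lemma that assumes no independence between coordinates.

**Lemma 5 (Sampling).** *Let $Z_j=(Y_j,A_j)\in\mathcal Y\times\{0,1\}$, $j\in[K]$, be random variables, where $K\ge2$, and let $\mathcal E$ be an event. Suppose that every fixed $h:[K]\times\mathcal Y\to\{0,1\}$ satisfies*
$$\Pr\big[\mathcal E\text{ and }\#\{j:A_j\ne h(j,Y_j)\}<\theta K\big]\le\beta .$$
*Let $J\in[K]^d$ be uniform and independent of $(Z,\mathcal E)$, with $d\le K$. Let $L\ge\log_2(2|\mathcal Y|K)$. Then every guessing function $\hat a$ satisfies*
$$\Pr[\mathcal E\text{ and }\hat a(J,Y_J)=A_J]\le2^{Ld}\beta+e^{-\theta^2d/(8L^2)}+4\cdot2^{-\theta d/2}.$$

**Lemma 6.** *Algorithm 2 is an XZ-algorithm of size $\mathrm{poly}(|w|,\lambda)$ with the following properties.*

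1. *If $w\in\mathcal L$, there are a state $\Psi$ and a function $\mathrm{Dec}$ such that $\Pr[C\ne\mathrm{Dec}(V)]\le2^{-\lambda}$ on input $\Psi$.*
2. *If $w\notin\mathcal L$, then $\sum_v\big|\mathbb E[\mathbf 1_{V=v}(-1)^C]\big|\le2^{-\lambda}$ on every input.*

The qubits that supply the key belong to the database too, so they must also be read privately. We replace each of them by a block of qubits. A *readout* of a block in basis $X$ or $Z$ measures all its qubits in that basis and applies a randomized classical decoder with one output bit.

**Lemma 7 (Private Readout).** *There are readouts in both bases, with block length and running time $\mathrm{poly}(k,\lambda)$, that satisfy the following before rounding.*

1. *Changing one measured bit changes the probability of either output by a factor of at most $e^{1/k}$.*
2. *There is a single channel $\mathcal D$ from the block to one qubit such that each readout has the same effects as $\mathcal D$ followed by the corresponding ideal measurement.*
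3. *There is an isometry $\mathrm{Enc}$ such that encoding, weak noise and either readout together equal the corresponding ideal measurement followed by a classical error of probability at most $2^{-\lambda}$.*

> **Algorithm 3: Release$(w,k)$**
>
> 1. Measure the first qubit in the $Z$ basis to obtain $b$.
> 2. Run Key$(w,k+2)$ on the remaining blocks, with each single-qubit measurement replaced by a private readout. Choose the block length so that the errors in Lemma 7(3) sum to at most $2^{-k-2}$.
> 3. Return $(V,b\oplus C)$.

## 5 Consequences for Verification Tools

Abstract interpretation, computable bounds and program logics all aim to certify privacy without an exhaustive search. Call a classical proof system *adequate* if it certifies every private instance of Theorem 2 and no violating instance. It may behave arbitrarily on all other algorithms.

**Corollary 1.**

1. *No adequate proof system has polynomial-length proofs that are checkable in polynomial time. In particular, there is no deterministic polynomial-time verifier.*
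2. *Unless $\mathrm{NEXP}=\mathrm{coNEXP}$, no adequate proof system has proofs whose length and checking time are $2^{\mathrm{poly}}$ in the instance size.*
3. *Unless $\mathrm{EXP}=\mathrm{NEXP}$, for every polynomial there are violating instances that satisfy the $(1/k,2^{1-k})$-privacy inequality on all neighbors preparable by circuits of that polynomial size.*

Part 1 is unconditional. Part 2 covers proofs that manipulate polynomially many explicit $2^n\times2^n$ matrices. Part 3 says that a counterexample generator cannot always return small state-preparation circuits.

Setting $\varepsilon=0$ and $\eta=1$ in Theorems 1 and 3 gives a statement about channels.

**Corollary 2.** *For some $c>0$, distinguishing contraction coefficient at least $\frac12+c$ from at most $\frac12-c$ is NEXP-complete for measurements given by circuits. It is NP-complete for measurements given by matrices.*

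## 6 Conclusion

In this paper, we showed that verifying approximate quantum differential privacy is coNEXP-complete under both standard neighboring relations. For databases, the hardness survives an essentially maximal gap, constant noise and the removal of all entangling gates. These are worst-case results for algorithms with many outcomes. They do not limit the use of the verifier of [1] on structured instances with few outcomes.

One quantitative question remains open. In trace distance, our additive gap is a small constant, and our exponential ratio requires an exponentially small $\delta$. We do not know whether it is also NEXP-hard to distinguish contraction coefficients near $1$ from those near $0$.

## References

[1] J. Guan, W. Fang, M. Huang, M. Ying. Detecting violations of differential privacy for quantum algorithms. CCS 2023; arXiv:2309.04819.

[2] L. Zhou, M. Ying. Differential privacy in quantum computation. CSF 2017.

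[3] S. Aaronson, G. Rothblum. Gentle measurement of quantum states and differential privacy. STOC 2019.

[4] M. Gaboardi, K. Nissim, D. Purser. The complexity of verifying loop-free programs as differentially private. ICALP 2020.

[5] T. Nuradha, Z. Goldfeld, M. Wilde. Quantum pufferfish privacy: a flexible privacy framework for quantum systems. arXiv:2306.13054.

[6] G. Barthe, M. Gao, T. Wang, L. Zhou. Complete quantum relational Hoare logics from optimal transport duality. arXiv:2501.15238.

[7] C. Li, J. Guan, M. Ying. Entanglement-assisted quantum differential privacy. arXiv:2611.25775.

[8] I. Delsol, O. Fawzi, J. Kochanowski, A. Ramachandran. Computational aspects of the trace norm contraction coefficient. arXiv:2507.16737.

[9] R. Raz. Quantum information and the PCP theorem. FOCS 2005.

[10] F. G. Jeronimo, P. Wu. The power of unentangled quantum proofs with non-negative amplitudes. STOC 2023; arXiv:2402.18790.

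[11] R. Bassirian, B. Fefferman, K. Marwaha. Quantum Merlin-Arthur and proofs without relative phase. arXiv:2306.13247.

[12] S. Grewal, W. Kretschmer. Unentanglement and post-measurement branching in quantum interactive proofs. arXiv:2509.15319.

[13] S. Vadhan. Constructing locally computable extractors and cryptosystems in the bounded-storage model. J. Cryptology, 2004.

[14] R. König, R. Renner. Sampling of min-entropy relative to quantum knowledge. arXiv:0712.4291.

[15] A. Kitaev, A. Shen, M. Vyalyi. *Classical and Quantum Computation.* AMS, 2002.

[16] S. Gharibian, J. Kempe. Hardness of approximation for quantum problems. ICALP 2012.

[17] T. Morimae, D. Nagaj, N. Schuch. Quantum proofs can be verified using only single-qubit measurements. Phys. Rev. A, 2016.

[18] N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[19] D. Bacon. Operator quantum error-correcting subsystems for self-correcting quantum memories. Phys. Rev. A, 2006.

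[20] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.

[21] C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. JCSS, 1991.

[22] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. JACM, 1998.

[23] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? JCSS, 2001.

# Appendix

We prove the lemmas first and then assemble the theorems.

## A The Proof of Lemma 1

Take the system of Fact 1, and choose $r$ with $R\le2^r<2R$. Let $m=r+q+1$, and split the $N$ coordinates of a vector $y$ into $2^r$ blocks of size $2^{q+1}$. In the block of constraint $j$, name one coordinate $y_j$ and $2^q$ others $y_{j,\alpha}$, for $\alpha\in\{0,1\}^q$. Let $\mathrm{Sat}_j\subseteq\{0,1\}^q$ be the set of satisfying assignments of constraint $j$.

An *occurrence* is a pair $(j,i)$ such that constraint $j$ has an $i$-th variable. For constraints and occurrences, define the linear forms
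$$\ell_j=\sum_{\alpha\in\mathrm{Sat}_j}\frac{y_j-y_{j,\alpha}}2-y_j,\qquad \mu_{j,i}=\sum_{\alpha\in\mathrm{Sat}_j,\ \alpha_i=1}\frac{y_j-y_{j,\alpha}}2 .$$
Unused indices receive the zero form. All forms take integer values on $y\in\{\pm1\}^N$.

For $0\le u<2^r$, define an involution $\pi_u$ of the occurrences. If a variable has $D$ occurrences, $\pi_u$ sends the one in position $\iota$ to the one in position $u-\iota\bmod D$. It fixes unused indices. By Fact 1 it is efficiently computable, and being its own inverse, it can be applied in place reversibly. Since $D\le2^r$, a uniform $u$ sends an occurrence to each occurrence of the same variable with probability at least $1/(2D)$.

**The circuit.** The maps $y\mapsto(\ell_j)$ and $y\mapsto(\mu_{j,i})$ are block diagonal. Their blocks have constant size and bounded, efficiently computable, half-integer entries. Each map, multiplied by a common constant $\kappa>0$, is therefore the successful branch of the following circuit:

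1. Prepare uniform superpositions of a row index within the block and a constant-size auxiliary index.
2. Apply signs whose sum over the auxiliary index is four times the matrix entry.
3. Project the auxiliary index and the column index within the block onto uniform superpositions.

With probability $\frac12$, the verifier attempts the first map and rejects on success. Otherwise it attempts the second map, measures the involution $\pi_u$ for a uniform $u$, and rejects if the attempt succeeded and the eigenvalue is $-1$. On the sign state $y/\sqrt N$, it rejects with probability
$$\frac{\kappa^2}{2N}\Big(\sum_j\ell_j^2+\frac14\,\mathbb E_u\sum_{(j,i)}\big(\mu_{j,i}-\mu_{\pi_u(j,i)}\big)^2\Big). \tag{3}$$

**Completeness.** Given a satisfying assignment, set $y_{j,\alpha}=-1$ for one $\alpha$ that agrees with it on constraint $j$. Set all other coordinates to $1$. Then $\ell_j=0$, and $\mu_{j,i}$ is the value of the corresponding variable. So (3) vanishes.

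**Soundness.** Let $y\in\{\pm1\}^N$, and call $j$ *bad* if $\ell_j\ne0$. If $j$ is not bad, exactly one $\alpha\in\mathrm{Sat}_j$ has $y_{j,\alpha}\ne y_j$, and $\mu_{j,i}\ne0$ exactly when $\alpha_i=1$.

Give each occurrence the bit $\mathbf 1[\mu_{j,i}\ne0]$, and give each variable a majority value of its occurrences. Every violated constraint is bad or contains an occurrence that disagrees with this value. Such an occurrence is paired with a majority occurrence with probability at least $\frac14$, and their integer values of $\mu$ then differ.

Hence, if $w\notin\mathcal L$, the bracket in (3) is at least $\nu R/16$. Since $N<2^{q+2}R$, we can take $c_0=\kappa^2\nu2^{-q-7}$. ∎

## B The Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** By convexity it suffices to consider pure inputs $|0\rangle v'+|1\rangle v$. Put $\alpha=\langle v_0|v'\rangle$ and $z=\operatorname{Re}(\bar\alpha v)$. Since $|\alpha|^2+\|v\|^2\le1$, we have $\|z\|\le\frac12$.

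On the successful branch, the amplitude of $(a,x)$ is $\big(\alpha/\sqrt N+(-1)^at(Bv)_x\big)/\sqrt2$. Failure has probability $1-|\alpha|^2-t^2\|Bv\|^2$. Therefore
$$P(a,x)=\frac{1-t^2}{2N}+\frac{t^2}2Q(x)+(-1)^a\frac{t\,(Bz)_x}{\sqrt N},$$
where $Q(x)=|(Bv)_x|^2+(1-\|Bv\|^2)/N$ is a probability distribution.

Two inputs with vectors $z,z'$ thus have output distance at most $t\|B(z-z')\|_1/\sqrt N+t^2$, and $\|z-z'\|\le1$. Conversely, for a real unit vector $v$, the inputs $(|0\rangle v_0\pm|1\rangle v)/\sqrt2$ have output distance exactly $t\|Bv\|_1/\sqrt N$. Finally, over real unit vectors,
$$\max_v\frac{\|Bv\|_1}{\sqrt N}=\max_f\max_v\langle\phi_f|Bv\rangle=\max_f\|B^\top\phi_f\|=\sqrt{\omega(BB^\top)}.\qquad∎$$

**Proof of Lemma 3.** The extra qubit is measured first, so by linearity we may assume that both inputs have a definite value of $b$. We bound the contributions to $P_\rho(S)-\gamma P_\sigma(S)$.

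The symbols revealing $b$ contribute at most $p_0$. The outcomes of $\mathcal A$ contribute at most $(1-p_0)p_1\Delta_1(\mathcal A)$, because $p_1\gamma^{-b}$ lies between $p_1/\gamma$ and $p_1$. The symbol $\bot$ contributes at most zero, because
$$1-\frac{p_1}\gamma-\gamma(1-p_1)=(\gamma-1)\Big(\frac{\gamma+1}\gamma\,p_1-1\Big)\le0 .$$
Equality is attained by an optimal pair for $\mathcal A$, with $b=0$ in $\rho$ and $b=1$ in $\sigma$. ∎

## C The Proof of Lemma 4

For $0\preceq M_1,M_2\preceq I$, we have
$$\|M_1+M_2\|\le1+\|M_1^{1/2}M_2^{1/2}\|. \tag{4}$$
Indeed, $M_1+M_2=FF^\dagger$ for $F=(M_1^{1/2}\ \ M_2^{1/2})$. Splitting $F^\dagger F$ into its diagonal and off-diagonal blocks gives (4).

**From signs to labels.** Add a label qubit to the input of Lemma 1, and consider a verifier with acceptance operator
$$T'=|{+}^m\rangle\langle{+}^m|\otimes|+\rangle\langle+|\ +\ T\otimes|-\rangle\langle-| .$$
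If $\langle\phi_f|T|\phi_f\rangle=1$, it accepts with certainty the state
$$\psi_f=N^{-1/2}\sum_x|x,f(x)\rangle=\big(|{+}^m\rangle|+\rangle+|\phi_f\rangle|-\rangle\big)/\sqrt2 .$$

Now let $w\notin\mathcal L$ and let $f$ be arbitrary. Let $\Pi_f$ project onto the span of the vectors $|x,f(x)\rangle$. In the basis $(-1)^{f(x)}|x,f(x)\rangle$, the compression of $T'$ to this span is $(|\phi_f\rangle\langle\phi_f|+T)/2$. By (4), its norm is at most $(1+\sqrt{1-c_0})/2\le1-c_0/4$. Applying (4) again, to $T'$ and $\Pi_f$, gives
$$(I-T')+(I-\Pi_f)\succeq(c_0/8)I. \tag{5}$$

**Single-qubit measurements.** Let the verifier for $T'$ have gates $U_1,\dots,U_\tau$. We use Kitaev's Hamiltonian $H_0=H_{\rm clock}+H_{\rm in}+H_{\rm prop}\succeq0$ with a unary clock [15]. Its kernel consists of the history states
$$(\tau+1)^{-1/2}\sum_{j=0}^{\tau}|1^j0^{\tau-j}\rangle\otimes U_j\cdots U_1|\chi,0\rangle$$
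for arbitrary inputs $\chi$. Its other eigenvalues are at least an explicit $\Gamma=1/\mathrm{poly}(\tau)\le1$ [15, 16].

Our gates are Hermitian, and each is a real combination of tensor products of $I,X,Z$. A propagation term is $\frac12(I-X_j\otimes U_j)$ times projectors on the adjacent clock qubits. The other terms are diagonal.

Let $H_{\rm out}$ project onto "the last clock qubit is $1$ and the output qubit rejects". Then $H=H_0+H_{\rm out}=\sum_lh_lP_l$ has polynomially many terms, each $P_l$ a tensor product of $I,X,Z$. Put $h_*=\sum_l|h_l|\ge1$.

*Test* chooses $l$ with probability $|h_l|/h_*$, measures $P_l$ qubit by qubit, and multiplies the result by the sign of $h_l$, as in [17]. Thus $\mathbb E\xi=\operatorname{tr}(H\rho)/h_*$.

*Query* measures every qubit in the $Z$ basis. If the first clock qubit is $0$, it returns the contents $(x,a)$ of the verifier's input register. Otherwise it returns $(\bot,0)$.

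The history state of $\psi_f$, with $g$ extending $f$, proves part 1.

For part 2, let $f$ be the restriction of $g$ to $\{0,1\}^m$. Put $E_f=|0\rangle\langle0|\otimes(I-\Pi_f)$, with the first factor on the first clock qubit. Then $\Pr[A\ne g(Y)]\ge\operatorname{tr}(E_f\rho)$.

The operator $M=H_{\rm out}+E_f$ satisfies $0\preceq M\preceq2I$. By (5), its compression to $\ker H_0$ is at least $a_0=c_0/(8(\tau+1))$. Write a unit vector as $\psi=\psi_0+\psi_1$, with $\psi_0\in\ker H_0$ and $\psi_1\perp\ker H_0$. Using $\|u+v\|^2\ge\frac12\|u\|^2-\|v\|^2$, we get
$$\langle\psi|H_0+M|\psi\rangle\ge\langle\psi|H_0+\tfrac\Gamma4M|\psi\rangle\ge\Gamma\|\psi_1\|^2+\frac\Gamma4\Big(\frac{a_0}2\|\psi_0\|^2-2\|\psi_1\|^2\Big)\ge\frac{\Gamma a_0}8 .$$
So any inverse-polynomial rational $\theta\le\Gamma a_0/(64h_*)$ works. ∎

## D The Proof of Lemma 5

We smooth the distribution of $Z$ so that conditional information becomes a Lipschitz function of the sample. We then bound its mean by a counting argument in the style of sample compression [18]. Logarithms are in base two.

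**Smoothing.** Independently replace each coordinate of $Z$, with probability $1/K$, by a uniform element of $\mathcal Y\times\{0,1\}$. Let $Q$ be the resulting law. Then
$$Q(z)\ge(1-1/K)^K\Pr[Z=z]\ge\tfrac14\Pr[Z=z]. \tag{6}$$
For $z=(y,a)$, a set $S\subseteq[K]$ and $j\notin S$, both $Q(z_j\mid z_S)$ and $Q(y_j\mid y_S)$ lie in $[2^{-L},1]$. Define
$$F(z,J)=-\log Q(a_J\mid y_J)=-\log Q(z_J)+\log Q(y_J).$$
This depends on $J$ only through its set of entries, and adding one index to that set changes $F$ by at most $L$. So changing one entry of $J$ changes $F$ by at most $2L$.

**A small family of predictors.** Fix $i\in[d]$, the indices $j_l$ for $l\ne i$, and values $z_{j_l}$ at those indices. Let $h(j,y)$ be a most likely value of $A_j$ under $Q$, given
$$Y_j=y,\qquad Y_{j_l}=y_{j_l}\ \ (l\ne i),\qquad A_{j_l}=a_{j_l}\ \ (l<i).$$
Use the value $0$ for ties and for null conditions. These predictors form a fixed family of size at most $d\,2^{L(d-1)}\le2^{Ld}$.

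Call $z$ *hard* if every predictor in the family errs on at least $\theta K$ of its coordinates. By the hypothesis and a union bound,
$$\Pr[\mathcal E\text{ and }Z\text{ is not hard}]\le2^{Ld}\beta. \tag{7}$$

**Hard strings carry information.** By the chain rule,
$$F(z,J)=\sum_{i=1}^d-\log Q\big(a_{j_i}\mid y_J,a_{j_1},\dots,a_{j_{i-1}}\big).$$
Fix a hard $z$ and all indices except $j_i$. The $i$-th term is non-negative. It is at least $1$ whenever the corresponding predictor errs at $j_i$, because the true label then has conditional probability at most $\frac12$. This happens for at least a $\theta$ fraction of the choices of $j_i$.

Hence $\mathbb E_JF(z,J)\ge\theta d$. McDiarmid's inequality gives, for every hard $z$,
$$\Pr_J[F(z,J)\le\theta d/2]\le e^{-\theta^2d/(8L^2)}. \tag{8}$$

**Guessing.** Consider the event that $\hat a(J,Y_J)=A_J$ and $F(Z,J)>\theta d/2$. Given $(J,Y_J)$, it requires $A_J$ to take one specified value whose conditional $Q$-probability is below $2^{-\theta d/2}$. So its probability under $Q$ is at most $2^{-\theta d/2}$. By (6), its true probability is at most four times that. Adding (7) and (8) proves the lemma. ∎

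## E The Proof of Lemma 6

Let $\mathcal E$ be the event $\sum_j\xi_j\le\theta K$. We prove both bounds with $2^{-\lambda-1}$, which leaves room for rounding.

If $w\in\mathcal L$, take $K$ copies of the state in Lemma 4(1). Then $A_j=g(Y_j)$ for every $j$. By Hoeffding's inequality, $\mathcal E$ fails with probability at most $e^{-\theta^2K/2}\le2^{-\lambda-1}$. On $\mathcal E$, the key equals $\mathrm{Dec}(V)=\sum_ir_i\,g(Y_{j_i})\bmod2$.

Now let $w\notin\mathcal L$. Fix any input state and any predictor $h$, and measure the registers in order. Conditioned on all earlier coins and outcomes, register $j$ is in some quantum state. By Lemma 4(2), the variable
$$\xi_j+\mathbf 1[A_j\ne h(j,Y_j)]\in[-1,2]$$
has conditional mean at least $4\theta$. If $\mathcal E$ holds and $h$ makes fewer than $\theta K$ errors, these variables sum to less than $2\theta K$. The Azuma–Hoeffding inequality therefore gives the hypothesis of Lemma 5 with $\beta=e^{-8\theta^2K/9}$.

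We may take $L=2s$, since $m+2\le s$ and $10\log_2s\le s$. Put $P_u(a)=\Pr[\mathcal E,\ (J,Y_J)=u,\ A_J=a]$. Lemma 5 yields
$$\sum_u\max_aP_u(a)\le2^{2s^7}e^{-8s^8/9}+e^{-s^2/32}+4\cdot2^{-s^5/2}\le2e^{-2s}.$$

We finish with the usual leftover-hash calculation. Outside $\mathcal E$, the key is a fresh coin and contributes no bias. By Parseval's identity and the Cauchy–Schwarz inequality,
$$\begin{aligned}\sum_v\big|\mathbb E[\mathbf 1_{V=v}(-1)^C]\big|&=\sum_u\mathbb E_r\Big|\sum_aP_u(a)(-1)^{\langle r,a\rangle}\Big|\le\sum_u\Big(\sum_aP_u(a)^2\Big)^{1/2}\\&\le\Big(\sum_u\max_aP_u(a)\Big)^{1/2}\Big(\sum_{u,a}P_u(a)\Big)^{1/2}\le\sqrt2\,e^{-s}\le2^{-\lambda-1}.\qquad∎\end{aligned}$$

## F The Proof of Lemma 7

We combine the concatenated $3\times3$ Bacon–Shor code [19] with the exponential mechanism [20].

A level-$0$ block is one qubit. A level-$h$ block is a $3\times3$ array of level-$(h-1)$ blocks. For a string $z$ of outcomes in $\{\pm1\}$, define $F^Z(z)$ recursively. At level $0$ it is the outcome itself. At level $h$ it is the majority of the three row products of the sub-block values. Define $F^X$ in the same way, using columns.

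For either function $F$, let $D(z)$ be the Hamming distance from $z$ to the nearest string with the opposite value of $F$. It can be computed recursively. The cost of flipping a row is the least $D$ among its sub-blocks. If the three rows agree, $D$ is the sum of the two smallest costs. Otherwise $D$ is the smaller cost of the two majority rows. Columns are treated likewise.

Let $\operatorname{sig}(u)=1/(1+e^{-u})$. The decoder returns $b\in\{\pm1\}$ with probability
$$\operatorname{sig}\big(b\,F(z)\,(D(z)-\tfrac12)/k\big).$$

**Part 1.** Suppose that $z$ and $z'$ differ in one position. If $F(z)=F(z')$, then $|D(z)-D(z')|\le1$. Otherwise $D(z)=D(z')=1$. In both cases $F\cdot(D-\frac12)$ changes by at most $1$. The claim follows because $\ln\operatorname{sig}$ is $1$-Lipschitz.

**Part 2.** Regard $F^Z,D^Z$ as observables diagonal in the $Z$ basis, and $F^X,D^X$ as observables diagonal in the $X$ basis. We claim that $F^X$ and $F^Z$ anticommute, and that $D^X$ and $D^Z$ commute with all four observables.

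This is clear at level $0$. At the next level, let $P_i$ be the row products of the sub-block observables $F^Z$, and let $Q_j$ be the column products of the sub-block observables $F^X$. A row and a column share exactly one sub-block, so $P_i$ and $Q_j$ anticommute. Hence $P_1P_2$, $P_1P_3$, $Q_1Q_2$, $Q_1Q_3$ and the sub-block distances commute with one another and with every $P_i$ and $Q_j$.

Now $F^Z=P_1\operatorname{maj}(1,P_1P_2,P_1P_3)$. By the recursion above, $D^Z$ is a function of $P_1P_2$, $P_1P_3$ and the sub-block distances. The analogous statements hold for $X$, and the claim follows.

The block space therefore factors as $\mathbb C^2\otimes\mathcal H'$, with $F^X=X\otimes I$, $F^Z=Z\otimes I$, and $D^X,D^Z$ commuting observables on $\mathcal H'$. Let $\mathcal D$ measure both distances and discard $\mathcal H'$. It then applies $X$ with probability $1-\operatorname{sig}((D^Z-\frac12)/k)$ and, independently, $Z$ with probability $1-\operatorname{sig}((D^X-\frac12)/k)$. Ideal measurements after $\mathcal D$ reproduce both readouts.

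**Part 3.** At level $1$, consider the joint $+1$ eigenspace of $P_1P_2,P_1P_3,Q_1Q_2,Q_1Q_3$. It contains the nonzero vector $(I+Q_1Q_2)(I+Q_1Q_3)|0^9\rangle$ and is invariant under $P_1$ and $Q_1$. So it contains a qubit on which these two operators act as $Z$ and $X$. Let $\mathrm{Enc}$ be the $h$-fold concatenation of this encoding.

Without noise, in either basis, the three products agree at every node, and $F$ is the ideal outcome. Fix such a noiseless string. Weak noise flips its entries independently, each with probability at most $1/100$.

For a level-$h$ block, let $R_h$ be the least number of further flips that make its value differ from the noiseless value. It is zero if the value is already wrong. A wrong value requires two wrong sub-blocks in different rows (different columns for $X$). There are $27$ such pairs, and distinct sub-blocks have independent noise.

Let $\varphi_h$ be the largest value of $\mathbb E[125^{-R_h}]$ over level-$h$ blocks. Then
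$$\varphi_h\le27\varphi_{h-1}^2,\qquad\varphi_0\le\tfrac1{100}+\tfrac1{125}<\tfrac1{54}.$$
Thus $\varphi_h\le2^{-2^h}$. Since $125<2^7$, Markov's inequality gives $\Pr[R_h\le2^h/14]\le2^{-2^{h-1}}$.

When $R_h>0$, the value $F$ is correct and $D=R_h$. So the readout errs with probability at most
$$2^{-2^{h-1}}+\exp\big(-(2^h/14-\tfrac12)/k\big).$$
This is at most $2^{-\lambda}$ for some $h$ with $2^h=O(k\lambda)$. The block length $9^h$ is then polynomial. ∎

## G The Proof of Theorem 1

Membership in coNEXP was shown in Section 3.

**Part 1.** Write the circuit of Lemma 1 as a real unitary $U$ followed by an acceptance projector $\Pi$. Put
$$B=(I\otimes\langle0|)U^\dagger\Pi,\qquad v_0=U|{+}^m,0\rangle,$$
so that $BB^\top=T$. Let $t\le c_0/4$ be a fixed power of $\frac12$.

Algorithm 1 has polynomial size, because $G$ is the successful branch of the following steps:

1. Test the projector $|0\rangle\langle0|\otimes I+|1\rangle\langle1|\otimes\Pi$.
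2. Apply $U^\dagger$ and test that the ancillas are zero.
3. Test the projector $|0\rangle\langle0|\otimes|{+}^m\rangle\langle{+}^m|+|1\rangle\langle1|\otimes I$.
4. Apply $\operatorname{diag}(1,\frac12)$ to the first qubit $\log_2(1/t)$ times. Each application is a controlled-controlled-$Z$ with two ancillas prepared in, and then projected onto, $|{+}{+}\rangle$.

By Lemma 2, $\Delta_1\ge a:=t$ if $w\in\mathcal L$. Otherwise $\Delta_1\le t(1-c_0/2)+t^2\le a':=t-t^2$.

Put $\bar\delta=\delta/\eta$ and $p_1=\bar\delta/2$. Choose $p_0$ so that
$$p_0+(1-p_0)\,p_1\,(a+a')/2=\bar\delta .$$
Then $0<p_0\le\bar\delta$. By Lemma 3 and (1), $\delta^*(\mathcal A')$ lies above $\delta$ when $w\in\mathcal L$ and below $\delta$ otherwise. In both cases its distance from $\delta$ is at least
$$\delta(1-\bar\delta)(a-a')/4. \tag{9}$$
Round the coins so that at least half of this constant gap remains.

**Part 2.** Let $V$ be encoded in $l$ bits, and put $\lambda=k+3$. Consider the following XZ-algorithm. Measure an extra qubit to obtain $b$, run Key$(w,\lambda)$, and choose $v\in\{0,1\}^l$ uniformly. Return $(v,b\oplus C)$ if $V=v$. Otherwise return $v$ and a fresh coin. Its output distribution is
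$$P_\rho(v,c)=2^{-l-1}\big(1+(-1)^c\beta_\rho(v)\big),\qquad\beta_\rho(v)=\mathbb E[\mathbf 1_{V=v}(-1)^{b\oplus C}].$$

If $w\notin\mathcal L$, condition on $b$ and apply Lemma 6(2). This gives $\sum_v|\beta_\rho(v)|\le2^{-\lambda}$ for every $\rho$, so $\Delta_1\le2^{-l-\lambda}$.

If $w\in\mathcal L$, the inputs $|0\rangle\langle0|\otimes\Psi$ and $|1\rangle\langle1|\otimes\Psi$ have opposite functions $\beta$, of $\ell_1$-norm at least $1-2^{1-\lambda}$. So $\Delta_1\ge2^{-l-1}$.

Apply Lemma 3 with $p_0=0$ and $p_1=\frac12$, and round. We get $\delta^*\le\delta:=\eta2^{-l-\lambda}$ if $w\notin\mathcal L$, and $\delta^*\ge\eta2^{-l-3}=2^k\delta$ if $w\in\mathcal L$. ∎

## H The Proof of Theorem 2

A violating instance has $\delta^*>\frac12$ at $\varepsilon=1/k$, so membership follows from Section 3. For hardness we use Algorithm 3, with rounding error at most $2^{-k-4}$.

**The case $w\in\mathcal L$.** Let $\rho$ consist of $|0\rangle$ followed by the state $\Psi$ of Lemma 6, encoded qubit by qubit. Let $S=\{(v,c):c=\mathrm{Dec}(v)\}$.

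By Lemmas 6(1) and 7(3), and including rounding, $C=\mathrm{Dec}(V)$ except with probability at most $2^{-k}$. The noise flips $b$ with probability $p$. Hence $P_\rho(S)\ge1-p-2^{-k}$ and $P_{X_1\rho X_1}(S)\le p+2^{-k}$.

**The case $w\notin\mathcal L$.** Let $\operatorname{tr}_i\rho=\operatorname{tr}_i\sigma$. Noise acting independently on each qubit preserves this relation, so it suffices to treat the noiseless algorithm. We first ignore rounding.

Suppose that $i\ne1$. Fix the coins that choose the bases. The measured strings under $\rho$ and $\sigma$ have the same distribution outside position $i$, so they can be coupled to differ only there. Position $i$ enters exactly one decoder. By Lemma 7(1) and post-processing, $P_\rho(S)\le e^{1/k}P_\sigma(S)$ for every $S$.

Suppose that $i=1$, and condition on $b$. By Lemma 7(2), $(V,C)$ is distributed as the output of Key$(w,k+2)$ on some quantum state. By Lemma 6(2), $(V,b\oplus C)$ is within total variation $2^{-k-3}$ of $V$ followed by an independent fair coin. This remains true after averaging over $b$.

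The law of $V$ depends only on $\operatorname{tr}_1\rho=\operatorname{tr}_1\sigma$. Therefore $|P_\rho(S)-P_\sigma(S)|\le2^{-k-2}$ for every $S$.

Rounding adds at most $(1+e^{1/k})2^{-k-4}$ in either case. So the algorithm is $(1/k,2^{-k})$-private. ∎

## I The Proof of Theorem 3

Membership in coNP follows from (1) by guessing $S$.

For hardness, take a graph of maximum degree at most $D$, where $D\ge2$. Add isolated vertices until the number $N$ of vertices is a power of four. Let $B$ be its signed vertex–edge incidence matrix divided by $D$, padded with zero columns to a power of two. Then $BB^\top$ is the Laplacian divided by $D^2$, so
$$\|B\|\le1,\qquad\omega(BB^\top)=\frac{4\operatorname{maxcut}}{D^2N}.$$

Suppose that we must distinguish $\omega\le\omega_0$ from $\omega\ge\omega_1$, for rationals $0\le\omega_0<\omega_1\le1$. Take $t=(\omega_1-\omega_0)/4$, and let $v_0$ be a basis vector. Algorithm 1 then has rational effects. By Lemma 2, its value $\Delta_1$ is at most $a'=t\sqrt{\omega_0}+t^2$ or at least $a=t\sqrt{\omega_1}$, respectively. Moreover $a-a'\ge t^2$.

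The construction leading to (9), with its probabilities rounded, gives a rational measurement of polynomial description length with $2N+3$ outcomes. Its value $\delta^*$ is at most $\delta-\Omega(t^2)$ or at least $\delta+\Omega(t^2)$, respectively.

Max-Cut on bounded-degree graphs is NP-hard with an additive gap $\Omega(N)$ [21, 22]. In that case $t=\Omega(1)$, which proves part 1.

For exact Max-Cut, take $D=N$, so that $t=1/\mathrm{poly}(N)$. Under the Exponential Time Hypothesis, Max-Cut has no $2^{o(N)}$-time algorithm, by the sparsification lemma [23] and the standard linear-size reduction from 3-SAT. Since $|\mathcal O|=2N+3$, part 2 follows. ∎

## J The Proof of Corollary 1

A proof system as in part 1 would give $\mathrm{coNEXP}\subseteq\mathrm{NP}\subseteq\mathrm{EXP}$. Then $\mathrm{NP}=\mathrm{EXP}=\mathrm{NEXP}$, contradicting the nondeterministic time hierarchy theorem. A proof system as in part 2 would give $\mathrm{coNEXP}\subseteq\mathrm{NEXP}$, and hence equality.

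Suppose that part 3 fails for some polynomial. Given $w$, construct Algorithm 3 and enumerate all pairs of state-preparation circuits of that size. Keep the pairs with $\operatorname{tr}_i\rho=\operatorname{tr}_i\sigma$ for some $i$, which can be checked exactly in exponential time. For each pair, estimate
$$\sum_o\max\{0,\,P_\rho(o)-e^{1/k}P_\sigma(o)\}.$$
By Appendix H, this never exceeds $2^{-k}$ when $w\notin\mathcal L$. By assumption, it exceeds $2^{1-k}$ for some pair when $w\in\mathcal L$. Thus $\mathcal L\in\mathrm{EXP}$, and $\mathrm{EXP}=\mathrm{NEXP}$. ∎
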